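\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\dist}{dist}

\title{Landslides in the Power Index Process on Random Committee Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the power index process, every voter repeatedly copies the voter in their neighbourhood with the greatest Shapley-Shubik power.
We study this process from a random initial configuration on a small-world network in which each voter sits on $m$ random committees of a large fixed size $s$.
For $m\geq 3$ we find the exact critical win condition, $1-s/(ms-m+1)$.
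Below it, a side that clearly carries the initial vote keeps nearly every voter for all time.
At or above it, any fixed positive density of defectors captures nearly every voter for good.
For $m=2$ and simple majority the two sides obey the same rules, and we show that, for most initial densities, the minority almost vanishes in the first round and later holds nearly the whole network.
We also characterise the defector dominant configurations of connected regular graphs in which adjacent vertices share sufficiently many neighbours.
\end{abstract}

\maketitle

\section{Introduction and Definitions}

A basic question about a model of opinion spread is whether a population that starts with independent opinions ends up with the prevailing one.
When voters follow their local majority, the answer is yes on many well-connected graphs.
This is known for good expanders with a sufficient initial bias \cite{MNT} and for random regular graphs of large degree \cite{GZ}; see \cite{GS} for recent work on sparse random graphs.
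Small minorities can win under that rule \cite{Be}, but they must be placed with care.

Barrett, Duffy and Nowakowski \cite{BDN} proposed a model in which voters follow power instead of numbers.
Power is measured by the index of Shapley and Shubik \cite{SS}, and each voter imitates their best-placed neighbour, as in the spatial games of Nowak and May \cite{NM}.
They built graphs on which the process has arbitrarily long periods, and graphs of unbounded degree on which one small clique converts everyone.
Observing that these examples are made to order, they proposed studying the process on small-world networks and from a random initial assignment.
We address both problems, and find that takeover by a small faction needs no careful design.

We begin with the definitions from \cite{BDN}.
A \emph{configuration} gives each vertex of a graph one of two \emph{strategies}, collaborator or defector.
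Fix a \emph{win condition} $w\in[\frac12,1)$.
The collaborators win the vote at $v$ if they form more than a proportion $w$ of the closed neighbourhood $N[v]$, and otherwise the defectors win it.
We call the number of vertices of $N[v]$ that share the strategy of $v$ the \emph{support} of $v$.
If its side wins the vote at $v$, then $v$ is \emph{powerful} and its \emph{power} is the reciprocal of its support.
Otherwise its power is $0$.

In a round of the \emph{$w$-power index process}, all vertices $v$ simultaneously look at the vertices of maximum power in $N[v]$.
If these agree, then $v$ adopts their strategy, and if not, $v$ keeps its own.
We write $D_t$ for the set of defectors after $t$ rounds.
A configuration is \emph{stable} if a round leaves it unchanged, and \emph{defector dominant} if it leads to every vertex defecting.
In a \emph{random configuration of density $q$}, each vertex belongs to $D_0$ independently with probability $q$.

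Our networks are the regular case of the affiliation networks of Newman, Watts and Strogatz \cite{NWS}.
There are $n$ voters and $mn/s$ committees.
Each voter sits on $m\geq2$ committees, each committee has $s$ members, and two committees share at most one member.
Choose such a structure uniformly at random, and join two voters when they share a committee.
We call the result the \emph{random committee network} $G(n,m,s)$.
It is regular of degree
\[ d=m(s-1). \]
Throughout, $m,s,w,q$ are fixed, and \emph{with high probability} means with probability tending to $1$ as $n\to\infty$ with $s\mid mn$.
These networks have both of the small-world properties of \cite{WS}.
Their clustering coefficient is at least $(s-2)/(d-1)$, which is about $1/m$, and the spectral gap proved in \cite{BDH} gives them diameter $O(\log n)$ with high probability.

As an example, suppose that a single committee defects, and that no short cycle of committees lies nearby.
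Each defector has support $s$, and each adjacent collaborator has support $d$.
Put
\[ w_c=1-\frac{s}{d+1}. \]
If $w<w_c$, then the defectors have no power and vanish at once.
If $w\geq w_c$, then they convert all their neighbours, and a wave of defection moves outwards.

Our main result, Theorem \ref{thm:main}, shows that $w_c$ also governs the process from a random start, provided $m\geq3$ and $s$ is large in terms of $m$ and a tolerance $\epsilon$.
If $w<w_c$, then the defectors stay below $\epsilon n$ in every round $t\geq1$ when $q\leq 1-w-\epsilon$, and above $(1-\epsilon)n$ when $q\geq1-w+\epsilon$.
If $w\geq w_c$, then for \emph{every} $q>0$ they reach $(1-\epsilon)n$ in a number of rounds independent of $n$, and remain there.
Thus requiring one more vote to pass a motion lowers the critical density of defectors from about $1/m$ to zero.

When $m=2$ and $w=\frac12$, the rules do not favour either strategy.
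Corollary \ref{cor:minority} shows that, for large $s$ and all initial densities outside a set of small measure, the initial \emph{minority} goes on to hold all but $\epsilon n$ voters in some round.
We do not claim that it keeps them.
No monotone rule that treats the strategies alike can do this, since under such a rule each voter holds the minority strategy with probability at most $\frac12$ at all times.

The closest earlier result on networks of this kind is due to Coupechoux and Lelarge \cite{CL}.
They found the phase transition for irreversible threshold contagion from one vertex on a random tree of cliques.
That process is monotone and is described by a branching process.
Ours is not monotone: extra defectors can weaken a wave, and a disturbance can travel two edges per round while a wave travels one.
The key step, Lemma \ref{lem:speed}, shows that a disturbance can get far ahead only with the help of several different waves.

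Section \ref{sec:prelim} contains a structural theorem for regular graphs.
In Section \ref{sec:contain} we give a condition under which a rare strategy never recovers.
In Section \ref{sec:spread} we follow the waves and prove the main results.

\section{Preliminary Results}\label{sec:prelim}

On a $d$-regular graph the process depends on $w$ only through the \emph{quota}
\[ h=\lceil(1-w)(d+1)\rceil. \]
A defector $v$ is powerful exactly when $N[v]$ contains at least $h$ defectors, and a collaborator $v$ is powerful exactly when it contains at most $h-1$.
On a committee network, $w\geq w_c$ is equivalent to $h\leq s$.
We call a powerful defector \emph{strong} if it has at least $h$ collaborating neighbours, and \emph{weak} otherwise.

\begin{lemma}\label{lem:basic}
The following hold in each round on a $d$-regular graph.
\begin{enumerate}
\item[(i)] A vertex changes strategy only if it has a powerful neighbour of the other strategy.
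\item[(ii)] If $u\in N[v]$ is powerful and has smaller support than every powerful vertex of the other strategy in $N[v]$, then $v$ takes the strategy of $u$.
\item[(iii)] If $u$ is a strong defector, then all of $N[u]$ defects in the next round.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from the definition.
For (iii), a strong defector has support at most $d+1-h$, and a powerful collaborator has support at least $d+2-h$.
\end{proof}

When the quota is small compared with the overlap of adjacent neighbourhoods, we can describe the outcome from every configuration.
The case $h=1$ appears in the proof of \cite[Theorem 2.6]{BDN}.

\begin{theorem}\label{thm:overlap}
Let $G$ be a connected $d$-regular graph, finite or infinite, with $|N[u]\cap N[v]|\geq 2h-1$ for every edge $uv$.
Then each vertex changes strategy at most twice.
Every vertex ends as a defector if and only if the initial configuration contains a powerful defector.
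\end{theorem}

\begin{proof}
If $v$ is a weak defector and $u\in N[v]$, then $N[u]\cap N[v]$ contains at least $(2h-1)-(h-1)=h$ defectors.
Therefore
\begin{equation}\label{eq:weak}
\text{each neighbour of a weak defector is a powerful defector or a powerless collaborator.}
\end{equation}
By \eqref{eq:weak} and Lemma \ref{lem:basic}, every powerful defector still defects in the next round.

Let $v$ be a powerful defector and let $u\in N[v]$.
We claim that $N[u]\cap N[v]$ contains at least $h$ defectors in the next round.
If $v$ is strong, then the whole set defects.
If $v$ is weak, then the set already contains $h$ defectors, and by \eqref{eq:weak} they are powerful.
This proves the claim.
It follows that powerful defectors stay powerful, and that a vertex which changes to defection becomes powerful and never changes again.
So each vertex changes at most twice.
As the rule is local, the limiting configuration is stable.

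If initially no defector is powerful, then by Lemma \ref{lem:basic}(i) and induction $D_t$ can only shrink, and no defector ever becomes powerful.
Since $D_0\neq V(G)$ in this case, some vertex ends as a collaborator.

Otherwise the set $P$ of powerful defectors in the limiting configuration is non-empty, and by stability all its members are weak.
Suppose that $P\neq V(G)$, and take an edge $vu$ with $v\in P$ and $u\notin P$.
By \eqref{eq:weak}, $u$ collaborates, so $v$ has support at most $d$.
Since $u$ does not change, $N[u]$ contains a powerful collaborator $z$ of support at most $d$.
Let $y$ be a defector adjacent to $z$.
By \eqref{eq:weak} we have $y\notin P$, and by \eqref{eq:weak} again $y$ has no neighbour in $P$.
Thus $y$ changes strategy by Lemma \ref{lem:basic}(ii), a contradiction.
\end{proof}

The bound $2h-1$ is best possible for every $h\geq2$.
Take $K_3\,\square\,K_2$, replace each vertex by a clique of order $h-1$, and replace each edge by a complete bipartite graph.
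Then $d+1=4(h-1)$, and adjacent closed neighbourhoods share at least $2h-2$ vertices.
Let the vertices arising from one triangle defect and the others collaborate.
With $w=1-h/(d+1)$, every vertex is powerful with support $3(h-1)$, so this configuration is stable.

We now turn to random committee networks.
From here on we fix $m\geq2$ and $\epsilon\in(0,1)$, and assume that $s$ is sufficiently large in terms of these two numbers only.
The letter $c$ denotes a positive constant depending only on $m$ and $\epsilon$.
It may decrease from line to line, so that $e^{-cs}$ absorbs any fixed power of $s$.
We use Hoeffding's inequality \cite{H}: a binomial or hypergeometric variable with $r$ trials differs from its mean by at least $\eta r$ with probability at most $2e^{-2\eta^2r}$.

Put $b=(m-1)(s-1)$, and let $B$ be the bipartite incidence graph of voters and committees.
It can be generated by pairing the $mn$ half-edges on the two sides uniformly at random, conditioned on creating no repeated edge and no $4$-cycle.
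This condition holds with probability bounded away from zero as $n\to\infty$ \cite{BG}.
So any event that holds with high probability for the random pairing also does so for $B$.

Let $\TT$ be the infinite committee network whose incidence graph is a tree, and fix a voter $o$ of $\TT$.
A ball of radius $r$ in $\TT$ contains at most $5b^r$ voters.
For the process on $\TT$ from a random configuration of density $q$, put $f_t=\PP(o\in D_t)$.

\begin{lemma}\label{lem:local}
For each fixed $t$, the proportion $|D_t|/n$ on $G(n,m,s)$ tends to $f_t$ in probability.
\end{lemma}

\begin{proof}
The strategy of $v$ at time $t$ is determined by the ball of radius $2t$ about $v$ and its initial strategies.
The random pairing has a bounded expected number of cycles of each fixed length.
So with high probability all but $o(n)$ of these balls are isomorphic to the ball in $\TT$.
Given the network, voters at distance more than $4t$ have independent strategies at time $t$, and so $|D_t|$ has variance $O(n)$.
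The result follows from Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:first}
If $q\leq1-w-\epsilon$, then $f_1\leq e^{-cs}$.
If $q\geq1-w+\epsilon$, then $f_1\geq1-e^{-cs}$.
\end{lemma}

\begin{proof}
In the first case, Hoeffding's inequality shows that the collaborators win the vote at every vertex of $N[o]$ with probability at least $1-e^{-cs}$.
Then $N[o]$ contains a powerful collaborator and no powerful defector, so $o\notin D_1$.
The second case is the same with the strategies exchanged.
\end{proof}

\section{Containment Results}\label{sec:contain}

Lemma \ref{lem:local} describes a bounded number of rounds.
To control all later rounds, we enclose a rare strategy in a set that it cannot leave.
Enlarging a small set in a sparse random graph until it is closed is a standard device; see for example \cite{L}.

\begin{lemma}\label{lem:sparse}
With high probability, every non-empty $X\subseteq V(B)$ with $|X|\leq s^{-30}n$ spans fewer than $\frac{13}{12}|X|$ edges.
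\end{lemma}

\begin{proof}
Let $1\leq x\leq s^{-30}n$ and $y=\lceil 13x/12\rceil$.
A set of $x$ vertices has at most $sx$ half-edges, and $y$ given pairs all occur in the pairing with probability at most $(mn-y)^{-y}\leq n^{-y}$.
So the expected number of $x$-sets spanning at least $y$ edges is at most
\[
\binom{2n}{x}\binom{s^2x^2}{y}n^{-y}
\leq\Big(\frac{2en}{x}\Big)^x\Big(\frac{es^2x}{n}\Big)^{13x/12}
=\Big(2e^{25/12}s^{13/6}(x/n)^{1/12}\Big)^x .
\]
For large $s$ this is at most $2^{-x}$, and for fixed $x$ it tends to $0$.
Hence the sum over $x$ tends to $0$.
\end{proof}

Call a strategy \emph{confined} if a voter who holds it needs support greater than $s$ to be powerful.
Defection is confined when $h>s$.
Collaboration is confined when $d+2-h>s$.
Since $h\leq(d+2)/2$, the latter always holds for $m\geq3$.
For $m=2$ it holds when $h<s$.

\begin{theorem}\label{thm:contain}
With high probability, $G(n,m,s)$ has the following property for every configuration.
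If a confined strategy is held by $k\leq s^{-31}n$ voters, then it is held by at most $11(d+1)k$ voters in every later round.
\end{theorem}

\begin{proof}
Assume the conclusion of Lemma \ref{lem:sparse}.
We may take $k\geq1$.
Let $X\subseteq V(B)$ start as the set of these $k$ voters.
While $B$ has a non-backtracking walk of length between $2$ and $6$ with its ends in $X$ and its interior outside $X$, add the set $Y$ of its interior vertices to $X$.

In each step $|Y|\leq5$.
With $X$ contracted to a point, the edges of the walk form a connected multigraph in which each vertex of $Y$ has degree at least two.
This is not a tree, so the step adds at least $|Y|+1$ edges.
After $2k$ steps we would have $|X|\leq11k$, and $X$ would span at least $|X|+k\geq\frac{12}{11}|X|$ edges, contrary to Lemma \ref{lem:sparse}.
So the procedure stops with $|X|\leq11k$.
At that point every non-backtracking walk of length at most $6$ with both ends in $X$ lies in $X$.

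Call a committee \emph{exposed} if it belongs to $X$ or has a member in $X$.
Let $U$ be the set of members of exposed committees, so $|U|\leq11(d+1)k$.
Let $v\in U\setminus X$ belong to the exposed committee $\gamma$.
We claim that $N[v]\cap U\subseteq\gamma$.

Suppose that $v$ shares a committee $\gamma'\neq\gamma$ with another voter $u\in U$.
If $\gamma'$ is exposed, consider the walk $\gamma,v,\gamma'$.
If not, then $u\notin X$ and $u$ belongs to an exposed committee $\gamma''\neq\gamma'$, and we consider the walk $\gamma,v,\gamma',u,\gamma''$.
In either case, adding at most one step at each end gives a non-backtracking walk of length at most $6$ through $v$ with both ends in $X$.
This contradiction proves the claim.

Therefore, while the strategy is held only within $U$, its holders outside $X$ have support at most $s$ and are powerless.
All neighbours of voters in $X$ lie in $U$.
By Lemma \ref{lem:basic}(i), the strategy never leaves $U$.
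\end{proof}

\begin{corollary}\label{cor:contain}
Suppose that on $\TT$ the voter $o$ holds a given confined strategy at time $t_0$ with probability at most $s^{-32}$.
Then, with high probability, at most $\epsilon n$ voters of $G(n,m,s)$ hold it in every round $t\geq t_0$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:local} at time $t_0$, and then Theorem \ref{thm:contain}.
\end{proof}

\section{Spreading Results}\label{sec:spread}

Until the end of Lemma \ref{lem:landslide} we work on $\TT$, and assume that $s/2<h\leq s$ and that one of the following holds:
\[
\text{(A)}\quad m\geq3\text{ and }0<q\leq\tfrac25;\qquad\qquad
\text{(B)}\quad m=2\text{ and }0<q\leq1-w-\epsilon.
\]
All estimates are uniform in $w$ and $q$.

A \emph{nucleus} is a powerful defector of the initial configuration.
A given voter is a nucleus with probability
\[ \pi=q\,\PP\big(\Bin(d,q)\geq h-1\big)>0, \]
and these events are independent for voters at pairwise distance at least $3$.
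Let $\rho(v)$ be the distance from $v$ to the nearest nucleus.
For $t\geq1$, the \emph{wave configuration} at time $t$ has defector set
\[ I_t=\{v:\rho(v)\leq t\}. \]
We show that $D_t$ stays close to $I_t$ until the waves cover a fixed proportion of the voters, and then examine one further round.

A committee is \emph{reached} at time $t$ if it has a member with $\rho\leq t-1$.
The set $I_t$ is the union of the reached committees.
As $h\leq s$, every defector of a wave configuration is powerful.
Put $\alpha=2/(2m+3)$.
Call $v$ \emph{safe} at time $t$ if every unreached committee that meets $N[v]$ has at most $\alpha s$ members in $I_t$.

\begin{lemma}\label{lem:wave}
Let $v$ be safe at time $t$.
After one round starting from the wave configuration $I_t$, the voter $v$ defects if and only if $v\in I_{t+1}$.
\end{lemma}

\begin{proof}
We have $v\in I_{t+1}$ exactly when $N[v]$ meets $I_t$.
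So the statement is clear if all of $N[v]$ has the same strategy.
Otherwise $N[v]$ contains a defector $u$ with a collaborating neighbour.
The committee they share is unreached, so $u$ has support at most $d+1-(1-\alpha)s$.
A collaborator in $N[v]$ lies only in unreached committees, so it has support at least $d+1-m\alpha s$.
Since $(m+1)\alpha<1$, Lemma \ref{lem:basic}(ii) shows that $v$ defects.
\end{proof}

For a member $u$ of a committee $\gamma$, the \emph{branch} at $(u,\gamma)$ is the component of $u$ after the edges within $\gamma$ are deleted.
For $t\geq1$, let $E_t(u,\gamma)$ be the event that this branch contains a nucleus at distance exactly $t$ from $u$, and let $x_t$ be its probability.
The event depends only on the initial strategies in the branch.

\begin{lemma}\label{lem:binomial}
We have $x_1\geq\pi$ and $1-x_{t+1}=(1-x_t)^b$.
For each committee $\gamma$ there is a $\Bin(s,x_t)$ variable that equals $|\gamma\cap I_t|$ whenever $\gamma$ is unreached at time $t$.
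\end{lemma}

\begin{proof}
The voter $u$ has $b$ neighbours in its branch, so $x_1\geq\pi$.
The event $E_{t+1}(u,\gamma)$ is the union of the events $E_t(u',\gamma')$, where $u'$ is one of these neighbours and $\gamma'$ is the committee it shares with $u$.
These events concern disjoint branches, which gives the recurrence.

If $\gamma$ is unreached and $u\in\gamma\cap I_t$, then $\rho(u)=t$, and a shortest path from $u$ to a nearest nucleus uses no other member of $\gamma$.
So for unreached $\gamma$ we have $u\in I_t$ exactly when $E_t(u,\gamma)$ holds.
These $s$ events are independent.
\end{proof}

In particular $x_t\to1$.
Let $T$ be the least $t\geq1$ with $x_t>1/(m+2)$.
The quantity $-\log(1-x_t)$ is multiplied by $b$ in each step, and it is less than $1$ for $t<T$.
Hence
\begin{equation}\label{eq:growth}
x_t\leq b^{\,t-T+1}\quad(1\leq t<T),\qquad\text{and}\qquad \pi\leq b^{\,2-T}.
\end{equation}

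Call $v$ an \emph{error} at time $t$ if it lies in exactly one of $D_t$ and $I_t$.
We first show that errors at time $1$ are much rarer than nuclei.

\begin{lemma}\label{lem:start}
A given voter is an error at time $1$ with probability at most $e^{-cs}\pi$.
Under {\rm(B)} we also have $(1-e^{-cs})b\pi\leq x_1\leq b\pi$.
\end{lemma}

\begin{proof}
We bound each kind of error at $o$ separately.

\emph{Case I: $o\in D_1\setminus I_1$.}

Here $N[o]$ contains no nucleus.
By Lemma \ref{lem:basic}, $o$ starts as a defector and all of $N[o]$ starts without power.
So $o$ has at most $s-2$ defecting neighbours, and one of its $m$ committees has at most $s/2$ defectors and no powerful member.

Fix a committee $\gamma$, and let $K\sim\Bin(s,q)$ be its initial number of defectors.
Put $\beta_k=\PP(\Bin(b,q)\geq h-k)$, which is non-decreasing in $k$.
Given the strategies in $\gamma$, the defectors win the votes at its members independently, each with probability $\beta_K$.
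It therefore suffices to prove that
\begin{equation}\label{eq:retain}
\EE\big[\beta_K^{\,s-K}(1-\beta_K)^K;\,K\leq s/2\big]\leq e^{-cs}\pi.
\end{equation}
By considering the event that $\gamma$ contains a powerless collaborator, we obtain
\begin{equation}\label{eq:compare}
\EE[\beta_K;\,K<s]\leq s\,\PP(\Bin(d,q)\geq h)\leq sdq\,\PP(\Bin(d-1,q)\geq h-1)\leq sd\pi .
\end{equation}

Let $k_0=\lceil s/(16m)\rceil$.
If $k_0\leq k\leq s/2$, then $\beta_k^{s-k}(1-\beta_k)^k\leq4^{-k_0}\beta_k$.
If $k<k_0$ and $q\leq1/(8m)$, then $h-k\geq s/4$, so Markov's inequality gives $\beta_k\leq\frac12$ and $\beta_k^{s-k}\leq2^{1-s/2}\beta_k$.
By \eqref{eq:compare}, these terms contribute at most $e^{-cs}\pi$ to \eqref{eq:retain}.

There remain the terms with $k<k_0$ when $q>1/(8m)$.
In that case $\PP(K<k_0)\leq e^{-cs}$, so they contribute at most $e^{-cs}\beta_{k_0}$.
As $q\leq\frac12$, we also have $\PP(k_0\leq K<s)\geq\frac12$, and \eqref{eq:compare} gives $\beta_{k_0}\leq2sd\pi$.
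This proves \eqref{eq:retain}.

\emph{Case II: $o\in I_1\setminus D_1$, under {\rm(A)}.}

Let $\pi_j$ be the probability that a given voter starts as a defector of support $j$.
Then
\begin{equation}\label{eq:ratio}
\pi_j=\binom{d}{j-1}q^j(1-q)^{d+1-j},\qquad \pi=\sum_{j\geq h}\pi_j,\qquad
\frac{\pi_{j+1}}{\pi_j}=\frac{(d+1-j)q}{j(1-q)}.
\end{equation}
By Lemma \ref{lem:basic}(iii), $N[o]$ contains a weak nucleus, and its support is at least $d+2-s\geq2d/3$.
We have $h\leq(d+1)/2$, and the ratio in \eqref{eq:ratio} is at most $\frac23$ for $j\geq(d+1)/2$.
So a given voter is a weak nucleus with probability at most $e^{-cs}\pi$.
We sum this over $N[o]$.

\emph{Case III: $o\in I_1\setminus D_1$, under {\rm(B)}.}

Put $\theta=1-w\leq\frac12$, and condition on a given voter $z$ being a nucleus.
For $j\geq h$ the ratio in \eqref{eq:ratio} is at most $1/(1+\epsilon)$.
So $z$ has support at most $(2\theta+\epsilon/10)s$ with conditional probability at least $1-e^{-cs}$.
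Given its support, its defecting neighbours form a uniformly random subset of its neighbours.
A committee that does not contain $z$ has at most one member in $N[z]$, and the conditioning does not affect its other members.
By Hoeffding's inequality, the following hold with conditional probability at least $1-e^{-cs}$:
\begin{itemize}
\item both committees of $z$ have at most $(\theta+\epsilon/10)s$ defectors; and
\item every other committee with a member within distance $2$ of $z$ has at most $(\theta-\epsilon/2)s$ defectors.
\end{itemize}
In this event $z$ has support at most $(1+\epsilon/5)s$.
Every other voter within distance $2$ of $z$ has at most $(2\theta-2\epsilon/5)s<h$ defectors in its closed neighbourhood.
Such a voter is not a nucleus, and if it collaborates, then its support is at least $(1+2\epsilon/5)s-1$.
Hence $N[z]\subseteq D_1$ by Lemma \ref{lem:basic}(ii).
Summing over $z\in N[o]$ gives the required bound.

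We have also shown that $z$ is a nucleus with no adjacent nucleus with probability at least $(1-e^{-cs})\pi$.
For $m=2$ the $b$ neighbours of $u$ in its branch form a clique, so these events are disjoint as $z$ ranges over them.
The estimate for $x_1$ follows.
\end{proof}

Lemma \ref{lem:start} is not enough by itself.
About $b^{2T}$ voters can influence $o$ by time $T$, while $\pi$ may be as large as $b^{-T}$, and $T$ is unbounded as $q\to0$.
We need errors to travel essentially no faster than waves.

A \emph{trail} is a sequence of voters $v_1,\dots,v_\tau$ such that, for $2\leq t\leq\tau$,
\[
\dist(v_{t-1},v_t)\leq
\begin{cases}
2 & \text{if }\rho(v_t)\in\{t-1,t\},\\
1 & \text{otherwise.}
\end{cases}
\]
Thus a trail may take a double step only at the front of a wave.

\begin{lemma}\label{lem:speed}
If $v_1,\dots,v_\tau$ is a trail with $\dist(v_1,v_\tau)>\tau+40$, then there are three nuclei within distance $\tau+41$ of $v_\tau$ whose pairwise distances are at least $3$.
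\end{lemma}

\begin{proof}
Regard the incidence tree as a metric tree with edges of length $\frac12$.
Distances between voters then agree with those in $\TT$.
Let $g(\xi)$ be the point at distance $\xi$ from $v_\tau$ on the path from $v_\tau$ to $v_1$.
Let $g(\xi_t)$ be the point of this path nearest to $v_t$, and put $r_t=\xi_t+t$.
Then $r_\tau=\tau$ and $r_1>\tau+40$.

For each of the five levels $\ell=\tau,\tau+10,\dots,\tau+40$, let $t=t(\ell)\leq\tau$ be the largest index with $r_{t-1}>\ell$.
Then $r_t\leq\ell$, and so $\xi_{t-1}-\xi_t>1$.
The path from $v_t$ to $v_{t-1}$ passes through both $g(\xi_t)$ and $g(\xi_{t-1})$, so its length is greater than $1$.
As its length is at most $2$, we obtain
\[
\ell-1<r_t\leq\ell,\qquad \dist(v_t,g(\xi_t))<1,\qquad \rho(v_t)\in\{t-1,t\}.
\]
Let $z_\ell$ be a nucleus nearest to $v_t$.
Then
\[
|\dist(z_\ell,g(\xi_t))-t|\leq2\qquad\text{and}\qquad\dist(z_\ell,v_\tau)\leq t+1+\xi_t\leq\tau+41.
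\]

Suppose that no three of the $z_\ell$ have pairwise distances at least $3$.
A maximal subfamily with pairwise distances at least $3$ then has at most two members.
So some voter $z$ is within distance $2$ of $z_\ell$ for three levels $\ell$.
In a tree we can write $\dist(z,g(\xi))=y+|\xi-\xi^*|$ for constants $y$ and $\xi^*$.
For each of these three levels,
\[ \big|\,y+|\xi_t-\xi^*|-t\,\big|\leq4. \]
Two of them, say $\ell<\ell'$ with indices $t\geq t'$, have $\xi_t$ and $\xi_{t'}$ on the same side of $\xi^*$.
Notice that $r_{t'}-r_t>9$.

If $\xi_t,\xi_{t'}\leq\xi^*$, then $r_t$ and $r_{t'}$ are both within $4$ of $y+\xi^*$, which is impossible.
If $\xi_t,\xi_{t'}\geq\xi^*$, then $\xi_t-t$ and $\xi_{t'}-t'$ are both within $4$ of $\xi^*-y$.
This is also impossible, since
\[ (\xi_{t'}-t')-(\xi_t-t)=r_{t'}-r_t+2(t-t')>9. \qedhere \]
\end{proof}

\begin{lemma}\label{lem:error}
A given voter is an error at time $T$ with probability at most $b^{-70}$.
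\end{lemma}

\begin{proof}
Let $S$ be the event that, for each $1\leq j<T$, every voter within distance $2j$ of $o$ is safe at time $T-j$.
For each $j$ this concerns at most $5mb^{2j+1}$ committees.
By Lemma \ref{lem:binomial}, each one violates the condition with probability at most $\PP(\Bin(s,x_{T-j})>\alpha s)$.
For $j=1$ this is at most $e^{-cs}$, since $x_{T-1}\leq1/(m+2)<\alpha$.
For $j\geq2$ it is at most $2^sb^{-(j-1)\alpha s}$, by \eqref{eq:growth}.
Summing over $j$ gives $\PP(S)\geq1-e^{-cs}$.

Suppose that $v$ is an error at time $t\geq2$ and is safe at time $t-1$.
The new strategy of $v$ depends only on the strategies within distance $2$.
So by Lemma \ref{lem:wave} there is an error at time $t-1$ within distance $2$ of $v$.
If $\rho(v)\notin\{t-1,t\}$, then all of $N[v]$ has one strategy in $I_{t-1}$, and $v$ has that strategy in $I_t$.
In this case there is an error at time $t-1$ in $N[v]$.
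Consequently, if $S$ holds and $o$ is an error at time $T$, then there is a trail $v_1,\dots,v_T=o$ in which $v_1$ is an error at time $1$.

If $T\leq200$, then $v_1$ is within distance $400$ of $o$.
By Lemma \ref{lem:start} such an error exists with probability at most $5b^{400}e^{-cs}$.

If $T>200$, put $\tau=T-200$, so that $b^\tau\pi\leq b^{-198}$ by \eqref{eq:growth}.
There are at most $5b^{400}$ choices for $v_\tau$.
By Lemma \ref{lem:speed}, either there is an error at time $1$ within distance $\tau+40$ of $v_\tau$, or there are three nuclei with pairwise distances at least $3$ within distance $\tau+41$ of it.
So such a trail exists with probability at most
\[
5b^{400}\Big(5b^{\tau+40}e^{-cs}\pi+\big(5b^{\tau+41}\pi\big)^3\Big)\leq 25b^{242}e^{-cs}+625\,b^{-71}.
\]
In both cases the result follows for large $s$.
\end{proof}

\begin{lemma}\label{lem:landslide}
Under {\rm(A)}, and under {\rm(B)} when $x_T\geq\frac35$, we have $f_{T+1}\geq1-s^{-60}$.
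\end{lemma}

\begin{proof}
By Lemma \ref{lem:error}, the sets $D_T$ and $I_T$ agree within distance $2$ of $o$ with probability at least $1-5b^{-68}$.
So it suffices to show that one round from $I_T$ makes $o$ defect with probability at least $1-e^{-cs}$.
By Lemma \ref{lem:binomial}, outside an event of probability $e^{-cs}$, every unreached committee meeting $N[o]$ has between $(x_T-0.01)s$ and $(x_T+0.01)s$ defectors.

\emph{Case I: $x_T\geq\frac25$.}

Recall that $x_T\geq\frac35$ if $m=2$.
Each collaborator in $N[o]$ has at least $m(x_T-0.01)s>s\geq h$ defecting neighbours, and so is powerless.
Since $N[o]$ contains a defector and all defectors are powerful, $o$ defects.

\emph{Case II: $m\geq3$ and $1/(m+2)<x_T<\frac25$.}

For $u\in\gamma$, the event $E_T(u,\gamma)$ is a union of $m-1$ events, according to the committee through which the path from $u$ to the nucleus begins.
Let $F(u,\gamma)$ be the event that exactly one of these occurs.
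We claim that $\PP(F(u,\gamma))\geq c$.

Given the initial strategy of $u$, the $m-1$ events are independent.
Let their common probability be $y$ if $u$ collaborates and $y'$ if $u$ defects.
Adding a defector destroys no nucleus, so $y\leq y'$ and $(1-y)^{m-1}\geq1-x_T\geq\frac35$.
If $T\geq2$, then $y=y'\geq x_T/m$.
If $T=1$, then a given committee contains a nucleus with probability at least $x_1/m$.
As $q\leq\frac25$, at least half its members start as collaborators, except with probability $e^{-cs}$.
By symmetry among the members, it contains a nucleus while a specified member collaborates with probability at least $\frac12(x_1/m-e^{-cs})$.
So $y\geq x_T/(3m)$ in both cases.
The claim follows, because $\PP(F(u,\gamma))\geq(1-q)y(1-y)^{m-2}$.

The events $F(u,\gamma)$ for $u\in\gamma$ are independent.
So, with probability at least $1-e^{-cs}$, each committee $\gamma$ of $o$ has a member $u$ for which $F(u,\gamma)$ holds.
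If all committees of $o$ are reached, then all of $N[o]$ defects and $o$ remains a defector.
Otherwise take an unreached committee $\gamma$ of $o$, and such a member $u$.
As $\rho(u)\geq T$, exactly one committee of $u$ is reached.
Thus $u$ is a powerful defector with at least $0.59(m-1)s>h$ collaborating neighbours.
It is strong, and $o$ defects by Lemma \ref{lem:basic}(iii).
\end{proof}

We now drop the standing assumptions and prove the main results.

\begin{theorem}\label{thm:main}
For every $m\geq3$ and $\epsilon>0$ there is an $s_0$ such that the following holds for all $s\geq s_0$, $w\in[\frac12,1)$ and $q\in(0,1)$.
Run the $w$-power index process on $G(n,m,s)$ from a random configuration of density $q$, and let $w_c=1-s/(ms-m+1)$.
\begin{enumerate}
\item[(i)] If $w<w_c$ and $q\leq1-w-\epsilon$, then with high probability $|D_t|\leq\epsilon n$ for all $t\geq1$.
\item[(ii)] If $q\geq1-w+\epsilon$, then with high probability $|D_t|\geq(1-\epsilon)n$ for all $t\geq1$.
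\item[(iii)] If $w\geq w_c$, then there is a $t_0$, independent of $n$, such that with high probability $|D_t|\geq(1-\epsilon)n$ for all $t\geq t_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Collaboration is confined, and so is defection when $w<w_c$.
Parts (i) and (ii) therefore follow from Lemma \ref{lem:first} and Corollary \ref{cor:contain}.

In (iii) we have $h\leq s$.
By Corollary \ref{cor:contain} it suffices to find $t_0$ with $f_{t_0}\geq1-s^{-32}$.
If $h\leq s/2$, then Theorem \ref{thm:overlap} applies to $\TT$, as adjacent voters share a committee.
Almost surely $\TT$ starts with a powerful defector, so $f_t\to1$.
If $q>\frac25$, then $q\geq1-w+\frac1{20}$, since $1-w\leq s/(3s-2)$.
In this case we take $t_0=1$, by Lemma \ref{lem:first} with $\frac1{20}$ in place of $\epsilon$.
In the remaining case $h>s/2$ and (A) holds, and we take $t_0=T+1$ by Lemma \ref{lem:landslide}.
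\end{proof}

When $m=2$, the network is the line graph of a random $s$-regular graph, and every win condition has $h\leq s$.

\begin{theorem}\label{thm:two}
For every $\epsilon>0$ there is an $s_0$ such that, for all $s\geq s_0$ and $w\in[\frac12,1)$, there is a set $Q\subseteq(0,1)$ of Lebesgue measure at most $\epsilon$ with the following property.
For each $q\in(0,1)\setminus Q$ there is a $t_0$, independent of $n$, such that the $w$-power index process on $G(n,2,s)$ from a random configuration of density $q$ has $|D_{t_0}|\geq(1-\epsilon)n$ with high probability.
If $w\geq s/(2s-1)$, then with high probability this bound holds for all $t\geq t_0$.
\end{theorem}

\begin{proof}
As $\epsilon$ is arbitrary, it is enough to find a set $Q$ of measure at most $4\epsilon$.
The condition $w\geq s/(2s-1)$ says that $h<s$, so that collaboration is confined.
By Lemma \ref{lem:local} and Corollary \ref{cor:contain}, it suffices to find $t_0$ with $f_{t_0}\geq1-s^{-32}$.
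Put $\theta=1-w$.
As before, Theorem \ref{thm:overlap} deals with $h\leq s/2$, and Lemma \ref{lem:first} deals with $q\geq\theta+\epsilon$.

Suppose that $h>s/2$ and $q\leq\theta-\epsilon$.
Lemma \ref{lem:landslide} applies unless $\frac14<x_T<\frac35$.
Hoeffding's inequality gives $\pi\leq e^{-cs}$, so by Lemmas \ref{lem:binomial} and \ref{lem:start},
\[ -\log(1-x_T)=-b^{T-1}\log(1-x_1)=\big(1+O(e^{-cs})\big)b^T\pi. \]
Since $\frac14<\log\frac43$ and $\log\frac52<1$, we are done unless
\begin{equation}\label{eq:bad}
\tfrac14\leq b^t\pi\leq1\quad\text{for some integer }t.
\end{equation}

For $q\in[\epsilon,\theta-\epsilon]$ and $h\leq j\leq d+1$, we obtain from \eqref{eq:ratio} that
\[ \frac{\partial}{\partial q}\log\pi_j=\frac{j-q(d+1)}{q(1-q)}\in\Big[\epsilon s,\frac{4s}{\epsilon}\Big]. \]
The derivative of $\log\pi$ is a weighted average of these numbers, so it lies in the same interval.
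Hence, for $q$ in this range, at most $2+4s/(\epsilon\log b)$ integers $t$ can occur in \eqref{eq:bad}.
Each occurs on an interval of length at most $(\log4)/(\epsilon s)$.
For large $s$ the total length is at most $\epsilon$.
Let $Q$ consist of these intervals, together with $(0,\epsilon)$ and the points within $\epsilon$ of $\theta$.
\end{proof}

\begin{corollary}\label{cor:minority}
Let $\epsilon>0$, let $s$ be sufficiently large, and let $w=\frac12$.
Give either one of the strategies to each voter of $G(n,2,s)$ independently with probability $q<\frac12$.
For all such $q$ outside a set of measure at most $\epsilon$ there is a $t_0$, independent of $n$, such that with high probability this strategy is held by at most $\epsilon n$ voters at time $1$ and by at least $(1-\epsilon)n$ voters at time $t_0$.
\end{corollary}

\begin{proof}
Here $d+1=2s-1$, so a voter of either strategy is powerful exactly when its support is at least $s$.
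The process therefore commutes with exchanging the strategies, and we may assume that the minority defects.
Apply Theorem \ref{thm:two} and Lemma \ref{lem:first} with $\epsilon/2$ in place of $\epsilon$, discard the densities above $\frac12-\epsilon/2$, and use Lemma \ref{lem:local}.
\end{proof}

The interval $(0,\epsilon)$ was discarded in Theorem \ref{thm:two} only to estimate the measure of $Q$.
The conclusion holds for every $q\leq1-w-\epsilon$ that avoids \eqref{eq:bad}.
Since $\pi$ is continuous in $q$ and tends to $0$ with it, this includes arbitrarily small densities for a fixed $s$.

\section{Discussion}

On random committee networks with large committees, the fate of a small faction depends on whether one united committee can win the votes at its own members.
When it can, the first round is misleading.
The faction is nearly wiped out, but its surviving pockets win by narrower margins than the voters around them, and so they are imitated.

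Our results leave several cases open.
They require $s$ to be large, and apart from Theorem \ref{thm:overlap} they give near-unanimity rather than consensus.
For $m=2$ we do not know whether the exceptional densities can be removed.
Nor do we know what follows the landslide of Corollary \ref{cor:minority}.
Neither strategy is confined there, so the defeated side might return in the same way.
Do the two sides exchange landslides indefinitely on $\TT$?

It would also be natural to treat the rewired ring lattices of Watts and Strogatz \cite{WS}.
Before rewiring, with $k$ neighbours on each side, adjacent closed neighbourhoods share at least $k+1$ of their $2k+1$ vertices.
So Theorem \ref{thm:overlap} describes the process for all $w\geq\frac34$.
After rewiring, a long edge typically lies in no triangle and can carry a strategy into the interior of a wave.
The wave configurations used here no longer approximate the process, and a different argument is needed.

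\end{document}
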